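# Long Radii Accelerate Broximal Gradient Descent

Claude

*Autonomous unpublished manuscript*

## Abstract

Broximal Gradient Descent (BroxGD) handles a constraint set $\mathcal X$ by minimizing the linearized objective over the part of $\mathcal X$ within distance $t_k$ of the current iterate. For an $L$-smooth convex objective and a bound $R$ on the initial distance to a solution, Richtárik, Gruntkowska and Li (2026) proved that $K$ steps of radius $R/\sqrt K$ reach error $LR^2/(2K)$. We improve the exponent without changing the method, its inputs, or its assumptions. A sequence of radii that depends only on $R$ and $K$ reaches error $\mathcal O(LR^2/K^{21/20})$ on every closed convex set, and a second sequence reaches $\mathcal O(LR^2/K^{11/10})$ on affine sets. Under strong convexity, the dependence on the condition number $\kappa$ drops to $\kappa^{20/21}$. The results are asymptotic, and the absolute constants are large.

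## 1 Introduction

We consider the problem

$$\min_{x\in\mathcal X} f(x),\tag{1}$$

where $\mathcal X\subseteq\mathbb R^d$ is closed and convex and $f$ is smooth and convex. The solution set is $\mathcal X_\star$ and the optimal value is $f_\star$. BroxGD accesses $\mathcal X$ through one local linear minimization per iteration:

$$\boxed{x_{k+1}\in\operatorname*{argmin}_{z\in\mathcal X\cap\mathbb B(x_k,t_k)}\langle\nabla f(x_k),z\rangle.}\tag{2}$$

Here $\mathbb B(x,t)$ is the closed Euclidean ball. Theorem 3.2(ii) of Richtárik et al. (2026) states that if $\|x_0-x_\star\|\le R$ and $t_k=R/\sqrt K$, then

$$\min_{0\le k\le K}f(x_k)-f_\star\le\frac{LR^2}{2K}.\tag{3}$$

These radii are fixed before the run and do not involve $L$. We ask whether other radii with these two properties give a better rate.

### 1.1 From stepsize schedules to radius schedules

Occasional long steps accelerate projected gradient descent (ProjGD), provided that the stepsizes have prescribed ratios. BroxGD prescribes the *length* of a step and has no control over its stepsize. Indeed, for $t_k>0$, optimality in (2) gives

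$$\nabla f(x_k)+n_k+\lambda_k(x_{k+1}-x_k)=0,\qquad n_k\in N_{\mathcal X}(x_{k+1}),\quad\lambda_k\ge0,\tag{4}$$

where $N_{\mathcal X}$ is the normal cone. If $\lambda_k>0$, the step has length $t_k$ and is a ProjGD step with the *hidden stepsize* $\gamma_k:=1/\lambda_k$. If $\lambda_k=0$, we put $\gamma_k:=\infty$.

The hidden stepsize can be too small, since a long step may land where the gradient is huge. It can also be too large. With constraints, it may be infinite even far from stationarity, because the ball may contain a global minimizer of the linear model. A radius schedule must tolerate both events without observing either.

### 1.2 A recursive radius schedule

Algorithm 1 produces a list of radii, which we call a *block*. The parameter $t$ is the length of its long step, and $L\Gamma$ is the stationarity error that the block expects at its start. The ratio $h=t/\Gamma$ is the *size* of the block.

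> **Algorithm 1:** $\mathrm{Block}(t,\Gamma)$
>
> 1. If $h\le10^6$, output $\lceil5t/r\rceil$ copies of $r=\min\{t,\Gamma\}/200$ and stop (*basic block*).
> 2. Set $J=\lfloor\sqrt h\rfloor$ and output $t$ (*long step*).
> 3. Output $\lceil900J\ln J\rceil$ copies of $J\Gamma/100$ (*opening run*).
> 4. For $j=J,J-1,\dots,m$, output $U_j=\mathrm{Block}(a_jt,\,b_j\Gamma)$.
> 5. For $j=m',m'+1,\dots,J$, output $V_j=\mathrm{Block}(a'_jt,\,b'\Gamma)$.
> 6. Output $10^5J$ copies of $\Gamma/2000$ (*closing run*).

Lines 3–6 form the *body* of the block, and the $U_j,V_j$ are its *children*. We use two sets of parameters.

| Design | $m$ | $a_j$ | $b_j$ | $m'$ | $a'_j$ | $b'$ |
|---|---|---|---|---|---|---|
| General | 24 | $\frac1{2j}$ | $\frac j{12}$ | 10 | $\frac{10}{j(j+1)}$ | $2$ |
| Affine | 40 | $\frac6{5j}$ | $\frac{3(j+1)(j+2)}{3280}$ | 6 | $\frac9{5j(j+1)}$ | $\frac32$ |

The blocks $U_j$ bring the gradient down after the long step. The blocks $V_j$ shrink, so that little disturbance remains when the next long step is taken.

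### 1.3 Related work

Ferris and Zavriev (1996) introduced the subproblem (2) and connected it to projected gradient steps. Garber and Hazan (2016) studied a relaxed version on polytopes.

Long steps accelerate gradient descent (Grimmer et al., 2023), and the silver schedule attains the exponent $\log_2(1+\sqrt2)\approx1.27$ (Altschuler and Parrilo, 2023). Bok and Altschuler (2024) extended this to ProjGD. Their schedule needs $L$, and reproducing it by (2) requires radii computed from projections. For unconstrained problems, knowledge of $L$ can be replaced by stepsizes that react to the observed gradients (arXiv:2612.49304). Momentum gives the rate $K^{-2}$ with a different iteration (Nesterov, 1983). None of these results covers (2) with prescribed radii.

### 1.4 Closely related work

Several papers extend Richtárik et al. (2026). Richtárik and Mahran (2026) treat Polyak radii under Hölder smoothness. Kolzenburg and Richtárik (2026) analyze an adaptive short-step variant. Qian and Richtárik (2026) treat composite problems with prescribed and adaptive radii. For smooth objectives, the guarantees in these papers are of order $1/K$ or $\kappa\log(1/\varepsilon)$. The last-iterate rate of Takezawa and Gorbunov (2026) for normalized gradient descent, which is (2) with $\mathcal X=\mathbb R^d$, is also $1/K$.

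Our proof borrows three ideas:

- Recursive schedules with long steps come from the works cited in Section 1.3.
- Using the iterates themselves as comparison points is standard in last-iterate analysis (Shamir and Zhang, 2013; Zamani and Glineur, 2023).
- Inequality (6) below is a relative of the certificates used to compose stepsize schedules (Grimmer et al., 2024; Zhang and Jiang, 2024).

The new ingredient is a rule that propagates such a certificate through steps whose stepsizes are unknown and unbounded.

## 2 Summary of contributions

Table 1 lists our rates. Every iteration uses one gradient and one oracle call, and no step is rejected.

**Table 1.** Guarantees for BroxGD with prescribed radii, where $\kappa=L/\mu$.

| Setting | Richtárik et al. (2026) | This paper | Result |
|---|---|---|---|
| Convex $f$, any $\mathcal X$ (error) | $\mathcal O(LR^2/K)$ | $\mathcal O(LR^2/K^{21/20})$ | Thm. 3.2(i) |
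| Convex $f$, affine $\mathcal X$ (error) | $\mathcal O(LR^2/K)$ | $\mathcal O(LR^2/K^{11/10})$ | Thm. 3.2(ii) |
| $\mu$-strongly convex $f$, any $\mathcal X$ (iterations) | $\mathcal O(\kappa\log\frac1\varepsilon)$ | $\mathcal O(\kappa^{20/21}\log\frac1\varepsilon)$ | Cor. 3.3 |

▷ **Acceleration by radii alone.** We improve (3) by a power of $K$. The set $\mathcal X$ may be unbounded or lower-dimensional, and the oracle may break ties arbitrarily.

▷ **A multi-step geometry.** Theorem 3.1 bounds the stationarity of the last iterate. It does not require the radii to be admissible for a minimizer, and it allows steps that move away from the solution set.

▷ **Extensions.** The general bound carries over to composite objectives. We also show that no constant radius improves the order of (3).

## 3 Theory

All results use the following assumption.

**Assumption.** The set $\mathcal X$ is nonempty, closed and convex. The function $f$ is convex and differentiable, $\nabla f$ is $L$-Lipschitz on $\mathcal X$ with $L>0$, and $\mathcal X_\star\neq\emptyset$.

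We measure stationarity by the *slope*

$$\sigma(x):=\operatorname{dist}\bigl(0,\nabla f(x)+N_{\mathcal X}(x)\bigr).$$

It vanishes on $\mathcal X_\star$, and for all $x,u\in\mathcal X$,

$$f(x)-f(u)\le\langle\nabla f(x),x-u\rangle\le\sigma(x)\|x-u\|.\tag{5}$$

### 3.1 The geometry of several steps

Dividing $f$ by $L$ does not change (2). We therefore take $L=1$ in this subsection and in the appendix. Define the model value and the model decrease by

$$\ell_k:=f(x_k)+\langle\nabla f(x_k),x_{k+1}-x_k\rangle,\qquad D_k:=f(x_k)-\ell_k.$$

A *window* $[k,n)$ consists of the steps $k,\dots,n-1$, all with positive radii. Its *mass* is $M:=\sum_{i=k}^{n-1}\gamma_i\in(0,\infty]$. For $s>0$ and an *offset* $\delta\ge0$, we call the window *$(s,\delta)$-steep* if $M<\infty$ and

$$Q:=\sum_{i=k}^{n-1}\Bigl(t_i^2+2\gamma_i\bigl(\ell_i-f(x_n)\bigr)\Bigr)>s^2M^2+2\delta M.\tag{6}$$

We write *$s$-steep* when $\delta=0$. For an unconstrained linear function, $Q=\sigma^2M^2$. Thus (6) says that the window looks like descent along a slope greater than $s$.

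**Theorem 3.1 (Multi-step geometry).**

(i) *Creation.* If all radii in $[k,n)$ equal $r$ and $\sigma(x_n)>s+3r$, then the window is $(s,r^2/2)$-steep.

(ii) *Extension.* Let $[k+1,n)$ be $(s,\delta)$-steep with mass $M$. Then $[k,n)$ is $(s,\delta)$-steep if

$$\text{(a)}\quad t_k^2\le2\delta,\qquad\text{or}\qquad\text{(b)}\quad D_k\le\delta+st_k\ \text{ and }\ 2t_k\le sM.$$

(iii) *Obstruction.* If $[k,n)$ is $(s,\delta)$-steep with mass $M$, then for every $z\in\mathcal X$,

$$s^2<\sigma(z)^2+\frac{\|x_k-z\|^2}{M^2}.$$

(iv) *Extension on affine sets.* Let $\mathcal X$ be affine, let $[k+1,n)$ be $s$-steep with mass $M$, and let $t_k\le sM$. Then $\gamma_k<M$, and the quantity (6) of the window $[k,n)$ exceeds

$$\frac{s^2M^2-t_k^2}{M^2-\gamma_k^2}\,(M+\gamma_k)^2.$$

We use the theorem as follows; its proof is in Appendix A. Suppose that the slope is large at some iterate. Part (i) creates a steep window, part (ii) extends it backward in time, and part (iii) eventually gives a contradiction. Hence the slope is small, and the next hidden stepsize is large, because $\gamma_k\ge t_k/\sigma(x_k)$. No upper bound on the hidden stepsizes is assumed at any point.

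### 3.2 Accelerated radii with a fixed oracle budget

Given $R$ and $K$, let $h>10^6$ be the largest power of two for which $\mathrm{Block}(3R,3R/h)$ has at most $K$ entries. The schedule $\mathcal S(R,K)$ is this block, with its first radius replaced by $2R$ and with zeros appended up to length $K$. If there is no such $h$, put $\mathcal S(R,K)=(2R,0,\dots,0)$.

**Theorem 3.2 (Accelerated fixed-horizon guarantees).** There is an absolute constant $C$ with the following property. Let $x_0\in\mathcal X$, $x_\star\in\mathcal X_\star$, $R>0$, $\|x_0-x_\star\|\le R$, and $K\ge1$. Run BroxGD with the radii $\mathcal S(R,K)$.

(i) **General constraints.** With the general design,

$$\min_{0\le k\le K}f(x_k)-f_\star\le\frac{CLR^2}{K^{21/20}},\qquad\sigma(x_K)\le\frac{CLR}{K^{21/20}}.$$

(ii) **Affine constraints.** If $\mathcal X$ is affine, then with the affine design,

$$f(x_K)-f_\star\le\frac{CLR^2}{K^{11/10}},\qquad\sigma(x_K)\le\frac{CLR}{K^{11/10}}.$$

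The gain comes from a count of masses. A general block of size $h$ has mass at least $4h$, and its long step supplies a quarter of that amount in one iteration. The sizes of its children therefore need to add up to only about $3h/4$. This saving recurs at every level, so $\mathcal O(h^{20/21})$ iterations produce mass $4h$. The full proof is in Appendix B.

### 3.3 Accelerated linear convergence

Under strong convexity, the slope bound gives a contraction of the distance.

**Corollary 3.3.** In the setting of Theorem 3.2, let $f$ also be $\mu$-strongly convex on $\mathcal X$. Put $K_0=\lceil(2CL/\mu)^{20/21}\rceil$ and use the radii

$$\mathcal S(R,K_0),\ \mathcal S(R/2,K_0),\ \mathcal S(R/4,K_0),\ \dots$$

Then, for every $i\ge1$,

$$\|x_{iK_0}-x_\star\|\le2^{-i}R,\qquad f(x_{iK_0})-f_\star\le4^{-i}\mu R^2.$$

On affine sets, the affine design gives the same conclusion with $10/11$ in place of $20/21$.

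*Proof.* Strong convexity, optimality of $x_\star$, and (5) give $\sigma(x)\ge\mu\|x-x_\star\|$. By Theorem 3.2, $\sigma(x_{K_0})\le\mu R/2$. Hence $\|x_{K_0}-x_\star\|\le R/2$, and (5) gives $f(x_{K_0})-f_\star\le\mu R^2/4$. Repeat with $R/2$. ∎

A bound $C_0\ge f(x_0)-f_\star$ supplies $R=\sqrt{2C_0/\mu}$. The inputs are then those of Richtárik et al. (2026, Theorem 3.3).

### 3.4 Further results and scope

A sharper analysis of the original radius could not give Theorem 3.2.

**Proposition 3.4.** For all $L,R,t>0$ and $K\ge1$, there are an $L$-smooth convex function on $\mathcal X=\mathbb R^2$ and a starting point within distance $R$ of its minimizer such that the radii $t_k\equiv t$ give

$$\min_{0\le k\le K}f(x_k)-f_\star\ge\frac{LR^2}{64K}.$$

**Composite objectives.** Qian and Richtárik (2026) minimize $F=f+g$, with $g$ proper, closed and convex, by minimizing $\langle\nabla f(x_k),z\rangle+g(z)$ over $\mathbb B(x_k,t_k)$. The general-design results hold for this method too. Replace $\mathcal X$ by $\operatorname{dom}g$, $N_{\mathcal X}$ by $\partial g$, and values of $f$ by values of $F$, and add $g(x_{k+1})$ to $\ell_k$. Lemma A.1 and the outer inequality in (5) remain valid, and the proofs go through unchanged.

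**Scope.** We count exact oracle calls. The constant $C$ is large, so (3) remains the better bound at practical horizons.

## 4 Conclusions

Radii that are fixed in advance and independent of $L$ suffice to take BroxGD past the rates $1/K$ and $\kappa\log(1/\varepsilon)$ on every closed convex set. We do not claim that our exponents are optimal. It remains open whether constraints lower the best exponent, and whether prescribed radii can reach the silver exponent.

# Appendix

## A Shared geometric tools

### A.1 One step

**Lemma A.1.** If $t_k>0$, then for every $u\in\mathcal X$,

$$\ell_k-f(u)\le\lambda_k\langle x_k-x_{k+1},x_{k+1}-u\rangle,\tag{7}$$

$$\lambda_kt_k^2\le D_k\le t_k\sigma(x_k),\tag{8}$$

$$f(x_{k+1})\le\ell_k+t_k^2/2,\qquad\sigma(x_{k+1})\le(\lambda_k+1)t_k.\tag{9}$$

If $\mathcal X$ is affine, then $D_k=\lambda_kt_k^2$.

*Proof.* The point $x_k\in\mathcal X$ is interior to the ball. The normal-cone sum rule therefore gives (4), with $\lambda_k(t_k-\|x_{k+1}-x_k\|)=0$.

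By convexity, $f(u)\ge\ell_k+\langle\nabla f(x_k),u-x_{k+1}\rangle$. Substituting (4) and using $\langle n_k,u-x_{k+1}\rangle\le0$ proves (7). The choice $u=x_k$, together with (5), gives (8). The descent lemma gives the first part of (9). The second part follows from

$$\nabla f(x_{k+1})+n_k=\nabla f(x_{k+1})-\nabla f(x_k)+\lambda_k(x_k-x_{k+1}).$$

On an affine set, $n_k\perp x_{k+1}-x_k$, so (4) gives $D_k=\lambda_kt_k^2$. ∎

For $\lambda_k>0$, inequality (7) reads

$$2\gamma_k(\ell_k-f(u))+t_k^2+\|x_{k+1}-u\|^2\le\|x_k-u\|^2.\tag{10}$$

Summing over a window $[k,n)$ of finite mass gives

$$2M(f(x_n)-f(u))+\|x_n-u\|^2+Q\le\|x_k-u\|^2\qquad(u\in\mathcal X).\tag{11}$$

### A.2 Proof of Theorem 3.1

**Step 1: Obstruction.** By (11) with $u=z$ and by (5),

$$Q\le\|x_k-z\|^2+2M\sigma(z)\|x_n-z\|-\|x_n-z\|^2\le\|x_k-z\|^2+M^2\sigma(z)^2.$$

This proves (iii).

**Step 2: Comparison with the iterates.** Let $Q,M$ belong to the steep window $[k+1,n)$. Drop the index $k$ from $t,\gamma,\lambda,D$, and put

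$$y=x_n,\qquad\phi=\ell_k-f(y),\qquad\rho=\|x_{k+1}-y\|.$$

By (7), $\phi\le\lambda t\rho$. In particular, $\phi>0$ implies $\lambda>0$. Applying (11) with $u=y$, $u=x_{k+1}$ and $u=x_k$, and using (9) for the second choice, gives

$$Q\le\rho^2,\qquad Q+\rho^2\le2M(\phi+t^2/2),\qquad Q+\|x_k-y\|^2\le t^2+2M(\phi+D).\tag{12}$$

If $\lambda>0$, then (10) gives $\|x_k-y\|^2\ge\rho^2+t^2+2\gamma\phi$. With the first and third parts of (12), this yields

$$(M-\gamma)\phi\ge Q-MD.\tag{13}$$

The extended window has $Q^+=Q+t^2+2\gamma\phi$. To prove (ii), it suffices to show that $\lambda>0$ and

$$t^2+2\gamma\psi\ge s^2\gamma^2,\qquad\text{where }\psi:=\phi-\delta-s^2M.\tag{14}$$

**Step 3: Extension under (a).** The first two parts of (12) give $\phi+\delta\ge Q/M>s^2M+2\delta$. Hence $\psi>0$ and $\lambda>0$. The second part also gives

$$2M\phi>s^2M^2+\rho^2\ge2sM\rho.$$

Thus $\lambda t\rho\ge\phi>s\rho$, so $t>s\gamma$, and (14) follows.

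**Step 4: Extension under (b).** We have $\|x_k-y\|\ge\rho-t>sM-t\ge0$. The third part of (12) then gives

$$\phi>s^2M+\delta-st-D\ge s(sM-2t)\ge0.$$

So $\lambda>0$, and (13) gives $(M-\gamma)\phi>M(s^2M+\delta-st)>0$. It follows that $\gamma<M$ and, after rearranging,

$$(M-\gamma)\psi>(M-\gamma)\,s(s\gamma-t)+\gamma\bigl[\delta+s(s\gamma-t)\bigr].$$

By (b) and (8), the bracket is at least $t^2/\gamma-2st+s^2\gamma\ge0$. Hence $\psi>s(s\gamma-t)$, and

$$t^2+2\gamma\psi-s^2\gamma^2>(t-s\gamma)^2\ge0.$$

This proves (14), and with it (ii).

**Step 5: Creation.** For the last step of the window, (9) gives $\lambda r>s+2r$ and $Q\ge r^2-\gamma r^2$. Therefore

$$Q-\gamma r^2\ge\gamma^2\,\lambda r(\lambda r-2r)>s^2\gamma^2.$$

That step is $(s,r^2/2)$-steep, and condition (a) extends this to the whole window. This proves (i).

**Step 6: Affine sets.** Put $\Phi=\phi+D$. Since $Q>t^2$, the third part of (12) gives $\Phi>0$. If $\lambda=0$, then $D=0$ and $\phi\le0$, which is impossible. So $\gamma D=t^2$, and (13) becomes $(M-\gamma)\Phi\ge Q-t^2>0$. Thus $\gamma<M$ and

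$$Q^+=Q-t^2+2\gamma\Phi\ge(Q-t^2)\frac{M+\gamma}{M-\gamma}.$$

This proves (iv). ∎

### A.3 Rules for extending a window

*Crossing* a step means extending a steep window backward over it. The *cost* of an operation is the resulting decrease in $s^2$. We may always lower $s$ or $\delta$.

Let $\underline M>0$ be a lower bound on the current mass. The following rules apply whenever the resulting $s^2$ is positive.

- **(R1)** Raising the offset from $\delta$ to $\delta'$ costs at most $2(\delta'-\delta)/\underline M$.
- **(R2)** On an affine set, crossing step $k$ with zero offset costs at most $t_k^2/\underline M^2$.
- **(R3)** On an affine set, suppose $\max\{s,\sigma(x_k)\}\le\Gamma$ and $t_k<\Gamma\underline M$. Crossing step $k$ with zero offset multiplies the *deficit* $1-s^2/\Gamma^2$ by at most $\bigl(1-t_k^2/(\Gamma\underline M)^2\bigr)^{-1}$.

Rule (R1) follows from (6). Rules (R2) and (R3) follow from Theorem 3.1(iv), using $\gamma_k\ge0$ and $\gamma_k\ge t_k/\Gamma$, respectively.

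Finally, parts (i) and (iii) show that a window $[k,n)$ with constant radius $r$ satisfies

$$\sigma(x_n)\le3r+\sigma(z)+\|x_k-z\|/M\qquad(z\in\mathcal X).\tag{15}$$

This includes the case $M=\infty$, since such a window is never steep.

## B Proofs of the guarantees

### B.1 Runs of constant radius

We call the body of a block *anchored* if its starting point $x$ satisfies $\sigma(x)\le2t$ and one of the following holds:

- $x$ results from a step of radius $t$ at a point $z$ with $\sigma(z)\le\Gamma$;
- $\|x-z\|\le t$ for some $z\in\mathcal X_\star$.

If a non-basic block starts with slope at most $\Gamma$, its body is anchored by (8) and (9).

For an $s$-steep window that begins at the start of an anchored body, Theorem 3.1(iii) gives

$$s^2<\Gamma^2+t^2/M^2.\tag{16}$$

On an affine set, we have the stronger bound

$$s<\max\{\Gamma,t/M\}.\tag{17}$$

For $z\in\mathcal X_\star$, this is again (iii). In the other case, if (17) failed, then (iv) and $\gamma\ge t/\Gamma\ge t/s$ would give an $s$-steep window starting at $z$. This contradicts (iii).

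**Lemma B.1.** Let $0.95\Gamma\le v\le\Gamma$.

(i) A basic block that starts with slope at most $\Gamma$ has mass at least $4h$, and its squared radii sum to at most $0.026t^2$. If it ends with slope above $v$, it is $(s,r^2/2)$-steep with $s^2=v^2-0.03\Gamma^2$.

(ii) The opening run of an anchored body has mass at least $24h/J$ and ends with slope at most $J\Gamma/12$.

(iii) A closing run that starts with slope at most $2\Gamma$ has mass at least $20h/(J+1)$ and ends with slope at most $2.01\Gamma$. If it ends with slope above $v$, it is $(s,r^2/2)$-steep with $r=\Gamma/2000$ and $s^2=v^2-0.003\Gamma^2$.

(iv) All radii in (i)–(iii) satisfy $r^2\le10^{-4}t\Gamma$. The squared radii of the opening and closing runs sum to at most $0.001t^2$.

*Proof.* For (i) and (iii), apply (15) with $z=x_k$. The slopes stay below $1.02\Gamma$ and $2.01\Gamma$, respectively, and $\gamma_i\ge t_i/\sigma(x_i)$ gives the masses. Steepness follows from Theorem 3.1(i) and $(v-3r)^2\ge v^2-6r\Gamma$. The bounds on the radii follow from $J\ge1000$ and $J^2\le h<(J+1)^2$.

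For (ii), let $M_i$ be the mass of the first $i$ steps, and put $\eta=r/(2t)\ge1/(201J)$. Anchoring gives $M_1\ge\eta$. While $M_i\le24h/J$, we have

$$3r+\Gamma\le0.031J\Gamma\le J\Gamma/24\le t/M_i.$$

By (15), the current slope is then at most $2t/M_i$, so $M_{i+1}\ge(1+\eta)M_i$. If this continued throughout the run, the mass would exceed $\eta J^4>24h/J$. Hence the mass is at least $24h/J$, and (15) bounds the final slope by $0.031J\Gamma+J\Gamma/24\le J\Gamma/12$. ∎

In the next two proofs, radii are measured in units of $t$, slopes in units of $\Gamma$, masses in units of $h$, and offsets and model decreases in units of $t\Gamma$. Condition (b), rules (R1)–(R3), and bounds (16)–(17) are unchanged by these units. By Lemma B.1(iv), an offset of $10^{-4}/2$ suffices to cross a run under condition (a).

### B.2 General constraints

**Lemma B.2.** If a block of the general design starts with slope at most $\Gamma$, then:

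- **(G1)** Its mass is at least $4h$.
- **(G2)** Each of its steps satisfies $t_k^2\le0.6t\Gamma$, or else satisfies both $t_k\le t$ and $D_k\le0.3t\Gamma+0.7\Gamma t_k$.
- **(G3)** If it ends with slope above $v\in[0.96\Gamma,\Gamma]$, it is $(s,0.3t\Gamma)$-steep with $s^2=v^2-\frac38\Gamma^2$.

Moreover, every anchored body has mass at least $3h$, satisfies (G2), and ends with slope at most $2.01\Gamma$.

*Proof.* By Theorem 3.1(ii), a whole block with property (G2) can be crossed at no cost if

$$2t\le sM\quad\text{and}\quad\delta\ge t(\Gamma-s')\ \text{ for some }0\le s'\le\min\{s,0.7\Gamma\}.\tag{18}$$

Indeed, $\delta\ge0.3t\Gamma$ covers steps of the first kind. Steps of the second kind have $D_k\le t(\Gamma-s')+s't_k$.

We use induction on the depth of the recursion. For a basic block, Lemma B.1 gives (G1) and (G2). It also gives (G3), since raising the offset costs at most $0.15\Gamma^2$.

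Now consider an anchored body. The child $U_j$ has size $6/j^2$ and $a_jb_j=1/24$. The child $V_j$ has size $h_j=5/(j(j+1))$ and radius parameter $a'_j=2h_j$.

We first show, child by child, that each child starts with slope at most its second parameter, and that the closing run starts with slope at most $2$. For $U_J$, this is Lemma B.1(ii). We may use (G1)–(G3) for all children already treated. Write $H_n$ for the $n$th harmonic number.

**Step 1: The slope after $U_i$.** Put $v=0.96$ if $i\ge25$, and $v=1$ if $i=24$. The next parameter is at least $vb_i$, so suppose that the slope after $U_i$ exceeds $vb_i$. By (G3), $U_i$ is steep with $s^2=(v^2-\frac38)b_i^2$ and offset $0.3/24$.

Before crossing $U_j$ for $j>i$, raise the offset to

$$a_j(b_j-0.7b_i)=\frac1{24}\Bigl(1-\frac{0.7i}j\Bigr).$$

At that moment the mass is at least $\sum_{l=i}^{j-1}24/l^2\ge24(j-i)/(ij)$. By (R1), the total cost is at most

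$$\frac{1.4\,i^2}{576}\sum_{j>i}\frac1{(j-1)(j-i)}=0.35\,b_i^2\,\frac{H_{i-1}}{i-1}.$$

This is at most $0.056b_i^2$ for $i\ge25$, and at most $0.057b_i^2$ for $i=24$. Thus $s\ge0.7b_i$ throughout, and $sM\ge2.8a_i\ge2a_j$, so (18) applies. The opening run is then crossed at no cost.

We obtain a steep window that begins at the start of the body and has mass at least $24/i$. If $i\ge25$, then

$$s^2\ge0.49\,i^2/144>1+i^2/576.$$

If $i=24$, then $s^2\ge4(0.625-0.057)>2$. Both cases contradict (16).

**Step 2: The slope after $V_i$.** Suppose that it exceeds $2$. Then $V_i$ is steep with $s^2=2.5$ and offset $1.2h_i$. Before crossing $V_j$ for $j<i$, raise the offset to $a'_j(2-1.4)=1.2h_j$. The mass at that moment is at least $20(i-j)/((i+1)(j+1))$. The total cost is at most

$$1.2\sum_{j=10}^{i-1}\frac{i+1}{j(j+2)(i-j)}\le1.2\sum_{j=10}^{i-1}\Bigl(\frac1{j(j+2)}+\frac1{j(i-j)}\Bigr)\le1.2\Bigl(\frac{21}{220}+\frac{H_9}9\Bigr)<0.492.$$

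Here the rearrangement inequality bounds the second sum by $\sum_{\nu\ge1}1/(\nu(\nu+9))=H_9/9$.

So $s^2>2$ throughout, and $sM\ge2.8a'_{j+1}\ge2a'_j$, as (18) requires. After $V_{10}$, the offset is $1.2/22>1/24$ and $sM>1/24$. All the $U_j$ and the opening run are therefore crossed at no cost. The final mass is at least $1$, which contradicts (16).

**Step 3: Properties (G1) and (G2).** By Lemma B.1, the opening run and the $U_j$ have total mass at least $1$. The $V_j$ and the closing run have total mass at least $2$, and the final slope is at most $2.01$. In a full block, the long step adds mass at least $1$ and has $D_k\le1$.

The two parameters of every child have product at most $2/11<0.3$, so its steps satisfy (G2) for the parent. The runs satisfy (G2) by Lemma B.1(iv).

**Step 4: Property (G3).** By Lemma B.1(iii), the closing run is steep with $s^2=v^2-0.003$. Its offset is $1/(8\cdot10^6h)$, which is below $2.6h_J$.

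Before crossing $V_j$, raise the offset to $a'_j(2-0.7)=2.6h_j$. The mass at that moment is at least $20/(j+1)$. The cost is at most $1.3/J$ for $j=J$, and at most $2.6/(j(j+2))$ for $j<J$. These costs total at most

$$\sum_{j\ge10}\frac{2.6}{j(j+2)}<0.2482.$$

The offset is now $13/110$, so the $U_j$ and the opening run cost nothing. Raising the offset to $0.3$ at mass at least $3$ costs less than $0.1213$.

The overall cost is below $0.003+0.2482+0.1213<3/8$. Hence $s>0.7$ throughout, which justifies each use of (18); in particular, $2a'_j\le14/(j+1)\le sM$. Finally, the long step satisfies condition (b), since $1\le0.3+s$ and $2\le3s$. ∎

### B.3 Affine constraints

For a basic block, we regard all of its steps as its body.

**Lemma B.3.** Let $\mathcal X$ be affine. If a block of the affine design starts with slope at most $\Gamma$, then:

- **(A1)** Its mass is at least $2.5h$, and the mass of its body is at least $1.5h$.
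- **(A2)** The squared radii of its body sum to at most $0.045t^2$.
- **(A3)** If it ends with slope above $v\in[0.95\Gamma,\Gamma]$, it is $s$-steep with $s^2=1.8v^2-1.025\Gamma^2$.

Moreover, every anchored body ends with slope at most $2.01\Gamma$.

*Proof.* We use the same two inductions as in Lemma B.2. Basic blocks are covered by Lemma B.1(i). Property (A2) follows from

$$1.045\Bigl(\sum_{j\ge40}a_j^2+\sum_{j\ge6}a_j'^2\Bigr)+0.001\le1.045(0.0365+0.005)+0.001<0.045.$$

Put $\tau_j=1640/(j(j+1))$, so that $\tau_{40}=1$, $\tau_j\le40/j$ for $j\ge40$, and $b_j=1.5/\tau_{j+1}$. By (A1), the guaranteed mass of $U_j$ is $\tau_j-\tau_{j+1}$, and that of $V_j$ is $3/(j(j+1))$.

The opening run has mass at least $\tau_{J+1}$ and ends with slope at most $b_J$. By (R1) and condition (a), crossing it costs at most $10^{-4}/\underline M$.

Suppose that a steep window starts right after $U_{40}$ and has mass at least $c-1\ge1/14$. By (R2), crossing all the $U_j$ then costs at most

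$$1.045\cdot1.44\sum_{j\ge40}\frac1{(cj-40)^2}\le\frac{1.505}{c\,(39.5c-40)}.\tag{19}$$

**Step 1: The slope after $U_i$.** The next parameter is $vb_i=1.5/\tau_i$, where $v=i/(i+2)\ge20/21$. If the slope exceeds it, then $U_i$ is steep with $s^2=(1.8v^2-1.025)b_i^2$. We cross the earlier children by (R2) and list the costs in units of $b_i^2$.

The child $U_{i+1}$ has a smaller radius parameter than $U_i$ and at least $40/43$ of its size. It costs at most

$$\frac{0.045}{2.5^2}+\frac1{(2.5+1.5\cdot40/43)^2}<0.0732.$$

For $\nu=j-i\ge2$, we have

$$\frac{a_j}{b_i(\tau_i-\tau_j)}=\frac{0.8\,i(j+1)}{(i+2)\,\nu\,(i+j+1)}\le0.4\Bigl(\frac1\nu+\frac1{\nu+81}\Bigr).$$

The squares of the last bracket sum to at most $\frac{\pi^2}6-1+\frac{2(H_{82}-1)}{81}+\frac1{82}<0.756$. These children therefore cost less than $1.045\cdot0.16\cdot0.756<0.1265$. The opening run costs at most $10^{-4}/(2.5a_ib_i)<0.001$.

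The total cost is below $0.201$, whereas $(1.8-\frac49)v^2-1.025>0.204$. We reach the start of the body with $s\ge\frac23vb_i=1/\tau_i\ge1$ and mass at least $\tau_i$. This contradicts (17).

**Step 2: The slope after $V_i$.** If it exceeds $1.5$, then $V_i$ is steep with deficit $1-s^2/2.25=0.225$. For $j<i$ and $\nu=i-j$, the total size of $V_{j+1},\dots,V_i$, divided by the size of $V_j$, equals

$$w_j=\frac{j\nu}{j+\nu+1}.$$

We have $w_{i-1}\ge3/4$ and $1/w_j\le7/(6\nu)+1/j$. By Minkowski's inequality,

$$\sum_{j\le i-2}w_j^{-2}\le\biggl(\frac76\Bigl(\sum_{\nu\ge2}\nu^{-2}\Bigr)^{1/2}+\Bigl(\sum_{j\ge6}j^{-2}\Bigr)^{1/2}\biggr)^2<1.858.$$

By (R2), the bodies of these children add at most $0.045\sum_j(2.5w_j)^{-2}<0.027$ to the deficit. By (R3), their long steps multiply it by at most

$$\Bigl(1-\sum_j(2.5w_j+1.5)^{-2}\Bigr)^{-1}\le(1-0.088-0.298)^{-1}.$$

If $i\ge7$, the deficit after crossing $V_6$ is therefore below $0.411$, and (19) with $c=9/8$ adds at most $0.135$. If $i=6$, the deficit is $0.225$, and (19) with $c=15/14$ adds at most $0.27$. The opening run adds less than $0.001$.

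In both cases the final deficit is below $5/9$. So $s>1$ at mass at least $1$, which contradicts (17).

**Step 3: The remaining claims.** The closing run starts with slope at most $1.5$. Lemma B.1(iii) gives the final slope, and the masses in the body add up to at least $1+\frac12$. This proves (A1).

For (A3), the closing run is steep with $s^2=v^2-0.003$. The mass after $V_j$ is at least $3/(j+1)$, so crossing the $V_j$ costs at most

$$1.045\cdot0.36\sum_{j\ge6}j^{-2}<0.0683.$$

By (19) with $c=3/2$, the $U_j$ cost less than $0.0522$. The opening run costs at most $10^{-4}$. Thus the body is steep with $s^2=v^2-\frac18$. By (R3), the long step multiplies the deficit by at most $(1-\frac49)^{-1}=1.8$, which gives (A3). ∎

### B.4 The length of a block

The number of radii in a block depends only on its size. Call this number $N(h)$.

**Lemma B.4.** There is an absolute constant $C_1$ such that $N(h)\le C_1h^q$ for all $h\ge1$. Here $q=20/21$ for the general design and $q=10/11$ for the affine design.

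*Proof.* Let $\Sigma$ be the sum of the $q$th powers of the relative sizes of the children. We bound each series using $g(j)\le\int_{j-1/2}^{j+1/2}g$ for convex $g$.

In the general design, the relative sizes are at most $6/j^2$ and $5.012/(j+\frac12)^2$. Hence

$$\Sigma\le\frac{6^q\,23.5^{1-2q}+5.012^q\,10^{1-2q}}{2q-1}<0.3501+0.6389<0.998.$$

In the affine design, they are at most $1313/(j+1)^3$ and $1.208/(j+\frac12)^2$. Hence

$$\Sigma\le\frac{1313^q\,40.5^{1-3q}}{3q-1}+\frac{1.208^q\,6^{1-2q}}{2q-1}<0.6622+0.3351<0.998.$$

A basic block has at most $1001\max\{1,h\}$ steps, and a non-basic block has at most $2J$ children. The long step, the two runs, and the children of size below $1$ therefore use at most $C_2\sqrt h\ln h$ steps, for an absolute constant $C_2$.

Choose $C_1\ge1001\cdot10^6$ so that $C_2\sqrt h\ln h\le0.002\,C_1h^q$ for all $h\ge1$. Induction then gives

$$N(h)\le0.002\,C_1h^q+\Sigma\,C_1h^q\le C_1h^q.\qquad∎$$

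### B.5 Proof of Theorem 3.2

**Step 1: The first step.** The ball of radius $2R$ contains $x_\star$, so $\ell_0\le f_\star$. By (9), $f(x_1)-f_\star\le2R^2$ and $\ell_0\ge f_\star-2R^2$. If $\lambda_0>0$, then (10) with $u=x_\star$ gives $3R^2\le4\gamma_0R^2$. Hence $\lambda_0\le4/3$ in all cases, and (9) gives $\sigma(x_1)\le5R$. Also, $\|x_1-x_\star\|\le3R$.

If the schedule contains no block, then $K<N(2^{20})$, and these bounds prove the theorem. Otherwise, the body that follows is anchored, with $t=3R$ and $\Gamma=3R/h$. Since $N(2h)>K$, Lemma B.4 gives

$$h\ge\tfrac12(K/C_1)^{1/q}.\tag{20}$$

By Lemma B.2 or Lemma B.3, $\sigma(x_K)\le2.01\Gamma\le7R/h$.

**Step 2: The objective, general case.** Some step $k$ of the body satisfies $\ell_k-f_\star\le t\Gamma/6$. If one of the multipliers vanishes, this follows from (7). Otherwise, sum (10) with $u=x_\star$ and use that the mass is at least $3h$. By (G2) and (9),

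$$\min\{f(x_k),f(x_{k+1})\}\le\ell_k+t\Gamma\le f_\star+11R^2/h.$$

**Step 3: The objective, affine case.** Every step satisfies

$$\operatorname{dist}(x_{k+1},\mathcal X_\star)^2\le\operatorname{dist}(x_k,\mathcal X_\star)^2+t_k^2.$$

For $\lambda_k>0$, use (10) and $\ell_k\ge f_\star-t_k^2/\gamma_k$. For $\lambda_k=0$, we have $D_k=0$, so $x_k\in\mathcal X_\star$ by (7).

By (A2), $\operatorname{dist}(x_K,\mathcal X_\star)\le1.03t$. Then (5) gives $f(x_K)-f_\star\le22R^2/h$.

Substituting (20) and restoring the factor $L$ proves both parts. ∎

### B.6 Proof of Proposition 3.4

By scaling, take $L=R=1$. Write points of $\mathbb R^2$ as $(v,w)$.

If $t>1$, take $f=(v^2+w^2)/2$ and $x_0=(\frac12,0)$. The first coordinate alternates between $\frac12$ and $\frac12-t$, so every gap is at least $1/8$.

If $t\le1$, put $\beta=1/(8K)$ and $f=v^2/2+\chi(w)$, where

$$\chi(w)=\begin{cases}w^2/2,&|w|\le\beta,\\ \beta|w|-\beta^2/2,&|w|>\beta.\end{cases}$$

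Start from $v_0=\sqrt{\max\{t^2/4-\beta^2,0\}}$ and $w_0=\frac12$. While $w_k\ge\beta$, induction shows that the gradient norm is $\max\{t/2,\beta\}$, that $v_{k+1}=-v_k$, and that $w_{k+1}\ge w_k-2\beta$. Hence $w_k\ge1/4$ for all $k\le K$, and every gap is at least $\beta/4-\beta^2/2\ge1/(64K)$. ∎
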